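# Adversarially Robust Learnability is Not a Combinatorial Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Montasser, Hanneke, and Srebro characterized adversarially robust learnability by a combinatorial dimension, defined through orientations of the global one-inclusion graph. We show that this characterization, which is valid for discrete distributions, does not extend to continuous ones. For Euclidean balls in $\mathbb R^8$, we construct a countable class of Borel classifiers whose dimension is at most $66$ and whose minimax robust risk is at least $1/2$ at every sample size. The hard distributions are mixtures of uniform distributions on round spheres.

No other combinatorial dimension can repair this: we give two problems that differ only by a renaming of the instance space, of which exactly one is learnable. We also show that the dimension can underestimate the sample complexity by a factor $\Omega(d)$ for $\ell_\infty$ and $\ell_1$ balls in $\mathbb R^d$, and by $\Omega(\log k)$ for $k$ perturbations per point. Both factors are tight for learners that know a measure dominating the data.

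## 1 Introduction

In adversarially robust learning, a predictor is correct on an example $(x,y)$ only if it assigns the label $y$ to every point of a perturbation set $\mathcal U(x)$. The basic question is which classes $\mathcal H$ can be learned under this loss. Without an adversary the answer is combinatorial: a countable class of Borel classifiers is learnable exactly when its VC dimension is finite.

The thesis of Montasser (2023, Chapter 4), based on Montasser, Hanneke, and Srebro (2022), develops the corresponding theory for the robust loss. It defines a dimension $\mathfrak D_{\mathcal U}(\mathcal H)$ from the finite subgraphs of the *global one-inclusion graph*. Its Theorem 4.3 states that $\mathcal H$ is robustly learnable if and only if this dimension is finite. Its Theorem 4.4 gives the sample complexity as $\tilde\Theta(\mathfrak D_{\mathcal U}(\mathcal H)/\varepsilon)$.

The learner behind these results orients an infinite graph using the axiom of choice. For countably supported distributions this is harmless. The theorems are stated for all distributions, however, under only the customary measurability conditions on $\mathcal H$. We therefore ask:

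*Can the characterization be carried over to continuous distributions, by a better orientation or by a different dimension? If not, how far off can it be?*

### 1.1 Main Results

All our classes are countable and Borel, with Borel robust losses, so they meet the customary conditions. Our lower bounds hold for every learner, proper or improper, measurable or not.

**Finite dimension is not sufficient.** For closed Euclidean balls in $\mathbb R^8$, Theorem 4.1 gives a class with $\mathfrak D_{\mathcal U}(\mathcal H)\le 66$ that is not robustly learnable. Thus the sufficiency half of the characterization is false for general Borel distributions. The step that does not carry over is the exchangeability identity in Lemma 4.2 of the thesis, which needs a measurable learner.

**No combinatorial characterization exists.** Theorem 5.1 gives two isomorphic problems, one learnable and one not. This rules out every criterion that is invariant under renaming the points of the instance space.

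**The size of the gap.** For other perturbation sets, we determine by what factor continuous distributions can increase the sample complexity at constant accuracy (Theorems 6.1 and 6.3).

| Perturbation set | Worst-case factor |
|---|---|
| Closed $\ell_2$ balls in $\mathbb R^d$, $d\ge 8$ | infinite |
| Closed $\ell_\infty$ or $\ell_1$ balls in $\mathbb R^d$ | $\Theta(d)$ |
| At most $k$ perturbations per point | $\Theta(\log k)$ |
| Open balls, or closed balls and data with a Lebesgue density | $O(1)$ |

The upper bounds give the learner a measure with respect to which the data has a density. The lower bounds hold even with this help. Under the continuum hypothesis, the upper bounds hold without it.

### 1.2 Related Work

Montasser, Hanneke, and Srebro (2019) proved that VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained sample complexity linear in the VC dimension. These results are unaffected, since our unlearnable classes have infinite VC dimension. Gourdeau, Lechner, and Urner (2024) separate robust learning from computable robust learning. We place no computational restriction on the learner.

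Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019) used independence from ZFC to rule out dimensions of finite character for another learning problem. Ben-David, Mansouri, and Mehrotra (2026) give a recent result of the same kind. Our examples are constructed in ZFC and rule out all isomorphism invariants. Measurability counterexamples in ordinary PAC learning (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989; Campos, Fernandes, and Rodrigues, 2026) use uncountable classes and show that a particular consistent learner fails.

Several ingredients come from elsewhere. The contrast between infinite trees and finite one-inclusion graphs appears in Brukhim, Carmon, Dinur, Moran, and Yehudayoff (2022). Graph problems that have solutions but no measurable solutions are familiar from measurable combinatorics (Laczkovich, 1988), and our use of free rotations follows Banach and Tarski (1924). Our parity constraint is that of Popescu and Rohrlich (1994). Section 6 uses iterated homology covers, as in Arzhantseva, Guentner, and Špakula (2012), and the per-example multiplicative weights of Feige, Mansour, and Schapire (2015).

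## 2 Preliminaries

Labels lie in $\mathbb F_2=\{0,1\}$, and $\mathcal Z=\mathcal X\times\mathbb F_2$ is the set of examples. Each $\mathcal U(x)\subseteq\mathcal X$ is nonempty. For $v=(x,y)$ we write $\mathcal U(v)=\mathcal U(x)$. A predictor $f$ is robustly correct on the examples in
$$\mathrm{Cor}(f)=\{(x,y): f(z)=y\text{ for all }z\in\mathcal U(x)\}.$$
Two examples *conflict* if their labels differ and their perturbation sets meet. A set of examples lies in $\mathrm{Cor}(f)$ for some predictor $f$ exactly when no two of its members conflict.

**Definition 2.1** (Borel Problem). The pair $(\mathcal H,\mathcal U)$ is a *Borel problem* if $\mathcal X$ is a Polish space, the relation $z\in\mathcal U(x)$ is Borel, $\mathcal H$ is a countable set of Borel classifiers, and $\mathrm{Cor}(h)$ is Borel for each $h\in\mathcal H$.

A sample, or a Borel distribution $\mathcal D$, is *realizable* if it is concentrated on $\mathrm{Cor}(h)$ for some $h\in\mathcal H$. A learner $\mathbb A$ is any map from samples to predictors. The robust risk $\mathrm R(f;\mathcal D)$ is the outer measure of $\mathcal Z\setminus\mathrm{Cor}(f)$, and
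$$\mathcal E_m=\inf_{\mathbb A}\ \sup_{\mathcal D\text{ realizable}}\ \mathbb E^*_{S\sim\mathcal D^m}\,\mathrm R(\mathbb A(S);\mathcal D).$$
Here $\mathbb E^*$ is outer expectation, the infimum of the expectations of measurable majorants. For measurable learners these are the usual quantities, so our lower bounds also hold if learners are required to be measurable. Robust PAC learnability implies $\mathcal E_m\to0$.

We write $\mathcal E^{\rm fin}_m$ when the supremum is restricted to finitely supported distributions. We write $\mathcal E^\mu_m$ when it is restricted to distributions absolutely continuous with respect to a given Borel probability measure $\mu$ on $\mathcal Z$. Both are at most $\mathcal E_m$.

**The dimension.** The global one-inclusion graph of order $m$ has the realizable multisets of size $m$ as vertices. Vertices $S+v$ and $S+w$, where $v$ and $w$ conflict, are joined by one edge for each $z\in\mathcal U(v)\cap\mathcal U(w)$. Given an orientation, the *adversarial out-degree* of a vertex is the number of its examples that are replaced along some outgoing edge. The dimension $\mathfrak D_{\mathcal U}(\mathcal H)$ is the supremum of those $m$ for which some finite subgraph has, in every orientation, a vertex of adversarial out-degree at least $m/3$.

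A learner makes a *leave-one-out error* at position $t$ of $T=(v_1,\dots,v_m)$ if $v_t\notin\mathrm{Cor}(\mathbb A(T_{-t}))$, where $T_{-t}$ omits $v_t$.

**Lemma 2.2.** *Suppose a permutation-invariant learner makes at most $L$ leave-one-out errors on every realizable $m$-tuple. Then $\mathcal E^{\rm fin}_{m-1}\le L/m$, and the graph of order $m$ has an orientation with adversarial out-degrees at most $L$. If the learner's robust loss is Borel, then also $\mathcal E_{m-1}\le L/m$.*

*Proof.* The risk bounds follow from exchangeability. Direct the edge between $S+v$ and $S+w$ with witness $z$ toward the endpoint whose extra example has label $\mathbb A(S)(z)$. An example replaced along an outgoing edge is then a leave-one-out error. □

## 3 Parity Problems

All our examples share one algebraic structure. Call a matrix $M\in\mathbb F_2^{n\times n}$ *admissible* if
$$M_{il}+M_{li}=M_{ii}M_{ll}\qquad\text{for all }i\ne l.\tag{3.1}$$
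Write $M_i$ for row $i$. The *flip at $i$* adds $1$ to $M_{ii}$ and adds $M_{ll}$ to $M_{il}$ for each $l\ne i$. It is an involution on admissible matrices, and it changes only row $i$.

**Definition 3.1** (Parity Problem). A *parity problem of order $n$* has one hypothesis $h_M$ for each admissible $M$. It also has disjoint sets of examples $V_{i,a}$, for $i\in[n]$ and $a\in\mathbb F_2^n$. Members of $V_{i,a}$ are called *sites* of *block* $i$ and *type* $a$, and they have label $a_i$. We require that:

1. sites in different blocks have disjoint perturbation sets;
2. $\mathrm{Cor}(h_M)=\bigcup_{i}V_{i,M_i}$.

The problem is *acyclic* if the conflict graph on its sites is a forest. It is *balanced* if each $V_{i,a}$ is Borel and carries a probability measure $\mu_{i,a}$ with the following property. Whenever $a_i\ne a'_i$, some Borel map $V_{i,a}\to V_{i,a'}$ takes $\mu_{i,a}$ to $\mu_{i,a'}$ and takes each site to a site that conflicts with it.

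The next two lemmas show that acyclic problems have small dimension and that balanced problems are hard to learn. The later sections build problems that are both.

**Lemma 3.2** (Acyclic Problems are Easy on Finite Supports). *Every acyclic parity problem satisfies $\mathfrak D_{\mathcal U}(\mathcal H)\le66$ and $\mathcal E^{\rm fin}_m\le4/\sqrt m$. The same holds for a union of acyclic parity problems with disjoint sets of sites.*

The idea is that every edge of the forest suggests a label for each block. If many suggestions agree with the sample, the learner follows their majority. Otherwise it resolves each conflict in favor of the parent.

*Proof.* Choose a root in every tree. Let $v$ be a non-root site of block $i$ and type $a$, and let its parent have type $a'$. Define the *guess* $g_v\in\mathbb F_2^n$ by
$$g_v(i)=a_i,\qquad g_v(l)=a_l+a'_l\quad(l\ne i).$$
Say that $v$ *fits* a sample $S$ if every $w\in S$ has label $g_v(l)$, where $l$ is the block of $w$. Roots never fit. Say that $v$ is *alive* if $S+v$ is realizable.

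We claim that if $v$ and its parent are both alive, then $v$ fits $S$. Let $M$ and $M'$ witness that they are alive, so that $M_i=a$, $M'_i=a'$ and $M_{ii}+M'_{ii}=1$. If $w\in S$ lies in block $l$, then $M_l=M'_l$, and hence $l\ne i$. Adding (3.1) for $M$ and for $M'$ gives $a_l+a'_l=M_{ll}$, which is the label of $w$. This proves the claim.

**The learner.** Fix an integer $j\ge1$. On a realizable sample $S$, use one of two rules.

- (A) If at least $2j-1$ entries of $S$ fit $S$, label all perturbations of sites in block $l$ by the majority of $g_v(l)$ over these entries.
- (B) Otherwise, be robustly correct on every alive site that has no alive parent. This is possible because every conflict joins a site to its parent.

Ties and unspecified points receive label $0$.

**Counting errors.** Fix a realizable $T=(v_1,\dots,v_m)$. Let $J_t$ be the set of positions $s\ne t$ such that $v_s$ fits $T_{-t}$ but not $T$. The guess of such a $v_s$ is wrong at position $t$ and nowhere else, so the sets $J_t$ are disjoint. An error under (A) at position $t$ requires $|J_t|\ge j$. There are therefore at most $m/j$ such errors.

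Let $J$ be the set of positions whose entries fit $T$. Suppose (B) errs at $t$. Since $v_t$ is alive for $T_{-t}$, its parent must be alive too. By the claim, $v_t$ fits $T_{-t}$. Its guess is also right on its own label, so $t\in J$. All other members of $J$ fit $T_{-t}$, and rule (A) was not used, so $|J|\le2j-1$.

The total number of errors is at most $m/j+2j-1$. For $j=6$ this is below $m/3$ whenever $m>66$. For $j=\lceil\sqrt m\rceil$ it is at most $4\sqrt m$. Lemma 2.2 gives both bounds. In a union, any nonempty realizable sample identifies the problem it comes from, so the same count applies. □

**Lemma 3.3** (Balanced Problems are Hard). *In a balanced parity problem of order $n$, let $\mathcal D_M=\frac1n\sum_i\mu_{i,M_i}$. For every learner and every $m$, some admissible $M$ satisfies*
$$\mathbb E^*_{S\sim\mathcal D_M^m}\mathrm R(\mathbb A(S);\mathcal D_M)\ge\frac12\Big(1-\frac mn\Big).$$

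*Proof.* For a predictor $f$, let $e_{i,a}(f)$ be the outer $\mu_{i,a}$-measure of $V_{i,a}\setminus\mathrm{Cor}(f)$. Then $\mathrm R(f;\mathcal D_M)\ge\frac1n\sum_ie_{i,M_i}(f)$.

Suppose $a_i\ne a'_i$, and let $\tau$ be the map from Definition 3.1. If Borel sets $E$ and $E'$ cover the errors of $f$ in $V_{i,a}$ and $V_{i,a'}$, then $E\cup\tau^{-1}(E')$ covers $V_{i,a}$. Hence
$$e_{i,a}(f)+e_{i,a'}(f)\ge1.\tag{3.2}$$

Draw $M$ uniformly among admissible matrices, and then draw $S\sim\mathcal D_M^m$. Let $\mu$ be the average of all the $\mu_{i,a}$. With respect to $\mu$, the density of $\mathcal D_M$ is $2^n$ on $\mathrm{Cor}(h_M)$ and zero elsewhere. So, given $S$, the matrix $M$ is uniform on the set $C(S)$ of admissible matrices consistent with $S$.

At least $n-m$ blocks do not occur in $S$. For each such block $i$, the flip at $i$ preserves $C(S)$ and changes $M_{ii}$. By (3.2), the average of $e_{i,M_i}(\mathbb A(S))$ over $M\in C(S)$ is at least $1/2$.

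Now let $\phi_M(S)$ be any measurable majorants of $\mathrm R(\mathbb A(S);\mathcal D_M)$. For every realizable $S$, their average over $C(S)$ is at least $(n-m)/(2n)$. Thus $\mathbb E\,\phi_M(S)\ge(n-m)/(2n)$. Taking infima over the majorants proves the lemma. □

The same proof applies to randomized learners, with the random seed appended to $S$.

## 4 Finite Dimension is Not Sufficient for Euclidean Perturbations

**Theorem 4.1.** *Let $d\ge8$, and let $\mathcal U(x)$ be the closed Euclidean unit ball around $x\in\mathbb R^d$. There is a class $\mathcal H$ such that $(\mathcal H,\mathcal U)$ is a Borel problem and, for every $m\ge1$,*
$$\mathfrak D_{\mathcal U}(\mathcal H)\le66,\qquad\mathcal E^{\rm fin}_m\le\frac4{\sqrt m},\qquad\mathcal E_m\ge\frac12.$$
*The lower bound holds for a countable family of distributions, each a finite mixture of uniform distributions on round $3$-spheres.*

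The sites of each type will form a sphere. A unit ball centered on a positive sphere will touch exactly one unit ball centered on each negative sphere of its block. These contacts are given by rotations, so the problem is balanced. The rotations come from a free group, so the problem is acyclic.

We first construct classifiers that are robust only on prescribed sets. Fix any norm on $\mathbb R^d$, and let $\mathcal U$ consist of its closed unit balls. Call a set *flat* if some linear functional is constant on it and attains its maximum over the unit ball at a single point.

**Lemma 4.2.** *Let $K_1,\dots,K_n$ be nonempty flat compact sets at mutual distance at least $10$, and let $y_1,\dots,y_n\in\mathbb F_2$. There is a Borel classifier $h$ with $\mathrm{Cor}(h)=\bigcup_iK_i\times\{y_i\}$.*

*Proof.* Let $\delta(x)$ be the distance from $x$ to $\bigcup_iK_i$, and let $i(x)$ be the least index of a nearest set. Alternate labels on shells of unit width:
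$$h(x)=y_{i(x)}+\max\{\lceil\delta(x)\rceil-1,\,0\}\pmod 2.$$
If $x\in K_i$, then $h=y_i$ on $\mathcal U(x)$. We show that $h$ is nonconstant on every other unit ball. Write $i=i(x)$.

If $\delta(x)>1$, move one unit from $x$ toward a nearest point of $K_i$, reaching $x'$. Then $\delta(x')=\delta(x)-1$. The set $K_i$ is nearest to $x'$, and every set nearest to $x'$ is also nearest to $x$. So $i(x')=i$ and $h(x')\ne h(x)$.

If $0<\delta(x)\le1$, let $\lambda$ be the functional for $K_i$ and let $e$ be its maximizer. Suppose both $x+e$ and $x-e$ are within distance $1$ of $K_i$. Then $\lambda(x)$ equals the value of $\lambda$ on $K_i$. Writing $x+e=u+b$ with $u\in K_i$ and $\|b\|\le1$, we get $\lambda(b)=\lambda(e)$. So $b=e$ and $x\in K_i$, a contradiction. Hence one of $x\pm e$ has distance in $(1,2]$ from $K_i$, and its label differs from $h(x)$. □

Next we construct the forest. Let $\mathbb S^3$ be the group of unit quaternions, and put
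$$\rho=\frac{2+\mathbf i}{\sqrt5},\qquad\sigma=\frac{2+\mathbf j}{\sqrt5}.$$
It is classical that $\rho$ and $\sigma$ freely generate a free group $F$ (see Świerczkowski, 1994). We recall a short proof. Modulo $5$, the integer quaternions form the ring of $2\times2$ matrices over $\mathbb F_5$, in which $2\pm\mathbf i$ and $2\pm\mathbf j$ have rank one. A product of rank-one matrices vanishes only if two consecutive factors have product zero, and here this happens only for conjugate factors. So a reduced product of length $r\ge1$ is nonzero modulo $5$, and cannot equal $5^{r/2}$.

Suppose $F$ acts freely on a set $\Omega$. Let $G_q(\Omega)$ be the bipartite graph on a positive and a negative copy of $[q]\times\Omega$, in which
$$(a,\omega)^+\text{ is adjacent to }(b,\rho^a\sigma^b\omega)^-\qquad\text{for all }a,b\in[q],\ \omega\in\Omega.$$

**Lemma 4.3.** *The graph $G_q(\Omega)$ is a forest.*

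*Proof.* Suppose a cycle has first coordinates $a_1,b_1,\dots,a_r,b_r$, starting on the positive side. Each vertex has exactly one neighbor with any given first coordinate. Hence $a_t\ne a_{t+1}$ and $b_t\ne b_{t+1}$, with indices read cyclically.

The two steps from $a_t$ to $a_{t+1}$ multiply $\omega$ by $\sigma^{-b_t}\rho^{a_t-a_{t+1}}\sigma^{b_t}$. The whole cycle multiplies it by
$$\sigma^{-b_r}\rho^{a_r-a_1}\sigma^{b_r-b_{r-1}}\cdots\sigma^{b_2-b_1}\rho^{a_1-a_2}\sigma^{b_1}.$$
All exponents are nonzero. So a nontrivial element of $F$ fixes a point, which is impossible. □

*Proof of Theorem 4.1.* Identify $\mathbb R^8\subseteq\mathbb R^d$ with pairs of quaternions, and write $\rho=\cos\theta+\mathbf i\sin\theta$. For $a,b\in[q]$ and $\omega,\omega'\in\mathbb S^3$, define
$$p_a(\omega)=2\big(\cos(a\theta)\,\omega,\ \sin(a\theta)\,\omega\big),\qquad p'_b(\omega')=2\big(\sigma^{-b}\omega',\ -\sigma^{-b}\mathbf i\,\omega'\big).$$
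Their squared norms are $4$ and $8$. Left multiplication by a unit quaternion is orthogonal, so their inner product is
$$4\cos(a\theta)\langle\sigma^b\omega,\omega'\rangle+4\sin(a\theta)\langle\mathbf i\sigma^b\omega,\omega'\rangle=4\langle\rho^a\sigma^b\omega,\omega'\rangle.$$
Therefore
$$\|p_a(\omega)-p'_b(\omega')\|_2^2=4+4\,|\rho^a\sigma^b\omega-\omega'|^2.\tag{4.1}$$

The image of each map is a round $3$-sphere in a $4$-dimensional subspace, so it is flat. The $2q$ spheres are disjoint:

- If $p_a$ and $p_{a'}$ share a value, then $(a-a')\theta\in\pi\mathbb Z$. So $a=a'$, because $\rho$ has infinite order.
- For $(u_1,u_2)=p'_b(\omega')$ we have $u_2u_1^{-1}=-\sigma^{-2b}\mathbf i$, which determines $b$.
- Spheres of different kinds are disjoint by (4.1).

Give label $1$ to the spheres $p_a$ and label $0$ to the spheres $p'_b$. By (4.1), the conflict graph is exactly $G_q(\mathbb S^3)$, where $F$ acts by left multiplication. It is a forest by Lemma 4.3. Each matching $\omega\mapsto\rho^a\sigma^b\omega$ preserves the uniform measure.

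For every $n\ge2$ and $i\in[n]$, take a translate of this configuration with $q=2^{n-1}$, keeping all translates at mutual distance at least $10$. Name its $2^n$ labeled spheres $V_{i,a}$, $a\in\mathbb F_2^n$, so that $V_{i,a}$ has label $a_i$. Lemma 4.2 supplies the classifiers $h_M$. For each $n$ we obtain a parity problem that is both acyclic and balanced.

Let $\mathcal H$ be the union of these finite classes. Lemma 3.2 gives the first two bounds. Lemma 3.3 gives $\mathcal E_m\ge\frac12(1-m/n)$ for every $n$, and hence the third. □

The example shows why the orientation cannot be made measurable. The edges of $G_q(\mathbb S^3)$ form $q^2$ copies of the sphere. Sending each non-root vertex to its parent edge reassembles finitely many pieces of $2q$ spheres into these $q^2$ spheres by rotations. The learner of Lemma 3.2 is thus built on a Banach–Tarski decomposition.

## 5 No Combinatorial Quantity Characterizes Robust Learnability

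Theorem 4.1 leaves open whether a different dimension would succeed. The next result excludes this, even for dimensions that refer to infinite configurations.

**Theorem 5.1.** *There are Borel problems $(\mathcal H,\mathcal U)$ on $\mathcal X$ and $(\mathcal H',\mathcal U')$ on $\mathcal X'$, with all perturbation sets finite, such that:*

1. *some bijection $\Phi:\mathcal X\to\mathcal X'$ satisfies $\mathcal U'(\Phi(x))=\Phi(\mathcal U(x))$ and $\mathcal H=\{h'\circ\Phi:h'\in\mathcal H'\}$;*
2. *for every $m\ge1$, $\mathcal E_m(\mathcal H,\mathcal U)\ge1/2$ and $\mathcal E_m(\mathcal H',\mathcal U')\le4/\sqrt m$.*

We apply one construction to two actions of $F$. They are isomorphic as actions on sets, but only one preserves a probability measure.

*Proof.* Let $F$ act freely by homeomorphisms on a Polish space $\Omega$. We define a Borel problem $\Pi(\Omega)$.

For each $n\ge2$ and $i\in[n]$, take a copy of $G_q(\Omega)$ with $q=2^{n-1}$. Its vertices form $2^n$ copies of $\Omega$, to which we assign types as in Section 4. The instance space consists of all vertices and all edges of these graphs, so it is a countable disjoint union of copies of $\Omega$. The perturbation set of a vertex is the vertex together with its incident edges. The perturbation set of an edge is the edge together with its endpoints.

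Let $M$ be admissible of order $n$. In block $i$ of order $n$, the classifier $h_M$ gives label $M_{ii}$ to all edges and to the vertices of type $M_i$. It gives the opposite label to the other vertices. In graphs of other orders, it labels edges $0$ and vertices $1$.

Every edge has an endpoint labeled differently from itself, so $h_M$ is robust on no edge. It is robust on a vertex exactly when that vertex has type $M_i$ in some block $i$ of order $n$. Thus $\Pi(\Omega)$ is a union of parity problems, which are acyclic by Lemma 4.3.

Take $(\mathcal H,\mathcal U)=\Pi(\mathbb S^3)$. Its parity problems are balanced, so $\mathcal E_m\ge1/2$ by Lemma 3.3.

Take $(\mathcal H',\mathcal U')=\Pi(F\times[0,1])$, where $F$ is discrete and acts on the first coordinate. This problem consists of copies of the countable problem $\Pi(F)$, indexed by a real coordinate that the hypotheses ignore. Root every copy in the same way. The learner of Lemma 3.2 then ignores the real coordinates too, so its loss is Borel. Lemma 2.2 gives $\mathcal E_m\le4/\sqrt m$.

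Finally, both actions are free and have continuum many orbits. Choose a point in each orbit and match the orbits. This gives an $F$-equivariant bijection $\mathbb S^3\to F\times[0,1]$, which induces $\Phi$. □

## 6 The Gap for $\ell_\infty$, $\ell_1$, and Finite Perturbation Sets

### 6.1 Lower Bounds

**Theorem 6.1.** *In each case below there are a Borel problem with a finite class and a measure $\mu$ such that, for all $m\ge1$,*
$$\mathfrak D_{\mathcal U}(\mathcal H)\le66,\qquad\mathcal E^{\rm fin}_m\le\frac4{\sqrt m},\qquad\mathcal E^\mu_m\ge\frac12\Big(1-\frac m\kappa\Big).$$

1. *$\mathcal U$ consists of the closed unit balls of $\ell_\infty$, or of $\ell_1$, in $\mathbb R^d$ with $d\ge8$, and $\kappa=d/8$.*
2. *$|\mathcal U(x)|\le k$ for all $x$, where $k\ge3$, and $\kappa=\log_2k$.*

Polyhedral norms do not give an identity like (4.1), but they can test equality of coordinates. We therefore build a forest of degree $2^s$ in which adjacency is a conjunction of only $s$ equalities.

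**Lemma 6.2.** *For each $s\ge1$ there is a bipartite forest on a compact metrizable vertex set, with each side partitioned into compact classes indexed by $\{0,1\}^s$, such that:*

1. *each class carries a probability measure, and the edges between any two opposite classes form a measure-preserving homeomorphism;*
2. *there are continuous functions $t_{j\alpha\beta}$ with values in $[0,1/2]$, for $j\in[s]$ and $\alpha,\beta\in\{0,1\}$, such that a positive vertex $u$ of class $a$ and a negative vertex $u'$ of class $b$ are adjacent if and only if*
$$t_{ja_jb_j}(u)=t_{ja_jb_j}(u')\qquad\text{for all }j\in[s].\tag{6.1}$$

*Proof.* Let $G_0$ be the complete bipartite graph on two copies of $\{0,1\}^s$. Given a finite connected graph $G_r$, fix a vertex $o$ in it. View a set $f$ of edges as a vector over $\mathbb F_2$, and let $\partial f$ be the formal sum of the endpoints of its edges. The vertices of $G_{r+1}$ are the pairs $(u,f)$, with $u$ a vertex of $G_r$ and $\partial f=o+u$. For each edge $e=uu'$, join $(u,f)$ to $(u',f+e)$.

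The projection $G_{r+1}\to G_r$ is a covering map. Its fibers are cosets of the cycle space, so they have equal size. Each $f$ above is the edge count modulo $2$ of a walk from $o$, so $G_{r+1}$ is connected.

Our vertices are the sequences $u=(u_0,u_1,\dots)$, with $u_r$ a vertex of $G_r$ and $u_{r+1}=(u_r,f_r)$, in the product topology. The class of $u$ is $u_0$. Two sequences are adjacent if they are adjacent at every level. Each class carries the measure that is uniform at every level. Unique lifting of edges gives property 1.

A cycle would project injectively to some $G_r$. Going around it would change $f_r$ by a nonempty set of edges, so it could not close in $G_{r+1}$. Hence the graph is a forest.

To define $t_{j\alpha\beta}$, consider all edges, at all levels, that lie over an edge $ab$ of $G_0$ with $(a_j,b_j)\ne(\alpha,\beta)$. List the corresponding bits $f_r(e)$ in a fixed order. Let $t_{j\alpha\beta}(u)\in[0,1/2]$ be the number with these bits as its ternary digits. This number determines the bits.

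Condition (6.1) now says exactly that, for every $r$, the set $f_r+f'_r$ contains only edges over $ab$. This holds for adjacent vertices. Conversely, the edges over $ab$ form a matching, and $\partial(f_r+f'_r)=u_r+u'_r$. So (6.1) forces $f_r+f'_r$ to be a single edge joining $u_r$ to $u'_r$. □

*Proof of Theorem 6.1.* By Lemmas 3.2 and 3.3, it suffices to give an acyclic balanced parity problem of order $n\ge\kappa$. We then take $\mu$ to be the average of the $\mu_{i,a}$.

For case 2, use the part of $\Pi(\mathbb S^3)$ of order $n=\lfloor\log_2(k-1)\rfloor+1$. Its perturbation sets have at most $2^{n-1}+1\le k$ elements, and $2^n\ge k$.

For case 1, put $s=\lfloor d/8\rfloor$ and $n=s+1$. Map the forest of Lemma 6.2 into $\mathbb R^{8s}\subseteq\mathbb R^d$, using two coordinates for each triple $(j,\alpha,\beta)$. Call the triple *active* for a positive vertex of class $a$ if $a_j=\alpha$, and for a negative vertex of class $b$ if $b_j=\beta$. With $t=t_{j\alpha\beta}(u)$, the two coordinates of $u$ are as follows.

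| Norm | Positive, active | Positive, inactive | Negative, active | Negative, inactive |
|---|---|---|---|---|
| $\ell_\infty$ | $(1+t,\,1-t)$ | $(0,0)$ | $(-1+t,\,-1-t)$ | $(0,0)$ |
| $\ell_1$ | $(t,-t)$ | $(1,1)$ | $(t,-t)$ | $(-1,-1)$ |

For vertices on opposite sides, let $\Delta_j$ be the absolute difference between the two sides of (6.1). Their distance is $2+\max_j\Delta_j$ in the $\ell_\infty$ embedding and $8s+2\sum_j\Delta_j$ in the $\ell_1$ embedding. Scale the latter by $1/(4s)$. In both cases, the unit balls around two opposite vertices meet exactly when the vertices are adjacent.

Vertices on opposite sides have distinct images, since their distance is at least $2$. Two vertices on the same side with equal images would have the same $2^s$ neighbors, which is impossible in a forest. So the maps are injective.

Each class has a compact flat image. For $\ell_\infty$, the required functional is the sum of all coordinates. For $\ell_1$, it is any inactive coordinate. Take $n$ well-separated translates as the blocks, and apply Lemma 4.2 as in the proof of Theorem 4.1. □

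**Remark.** The gap is multiplicative. Take $c$ disjoint copies of the sites, and let a hypothesis choose an admissible matrix independently in each copy. Running the learner separately on each copy gives at most $\sum_l4\sqrt{m_l}\le4\sqrt{cm}$ leave-one-out errors, where $m_l$ entries lie in copy $l$. Thus $\mathfrak D_{\mathcal U}(\mathcal H)\le144c$. The proof of Lemma 3.3, with $cn$ blocks, shows that risk $1/4$ requires at least $c\kappa/2$ examples.

### 6.2 Matching Upper Bounds

**Theorem 6.3.** *Let $(\mathcal H,\mathcal U)$ be a Borel problem, and let $\mu$ be a Borel probability measure on $\mathcal Z$. In each case below, with $T=1+\lfloor4\ln N\rfloor$,*
$$\mathcal E^\mu_{Tm}\le8\,\mathcal E^{\rm fin}_m\qquad\text{for all }m.$$

1. *$\mathcal U(x)=x+K$, for a symmetric polytope $K\subset\mathbb R^d$ with $N$ nonempty faces, including $K$ itself.*
2. *$|\mathcal U(x)|\le N$ for all $x$.*
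3. *$\mathcal U$ consists of the open unit balls of a norm on $\mathbb R^d$, and $N=1$.*
4. *$\mathcal U$ consists of the closed unit balls of a norm on $\mathbb R^d$, the $\mathcal X$-marginal of $\mu$ has a Lebesgue density, and $N=1$.*

For $\ell_\infty$ and $\ell_1$ we have $N=3^d$. Together with Theorem 4.4 of the thesis, applied to finitely supported distributions, this shows that $\tilde O(d\,\mathfrak D_{\mathcal U}(\mathcal H)/\varepsilon)$ examples suffice. By Theorem 6.1, the factor $d$ cannot be reduced.

The strategy is to round the data to a finite set, run a learner for finite supports, and pass to a limit. A single rounding can destroy conflicts between balls that only touch. We use $N$ roundings, which together preserve every conflict, and combine them by multiplicative weights.

We use three standard facts. Analytic sets are universally measurable, and a Borel relation with finite sections has a Borel enumeration (Kechris, 1995, Theorems 21.10 and 18.10). Also, a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere (Komlós, 1967).

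Let $c_1,\dots,c_N$ be Borel maps from $\mathcal Z$ to a Polish space. We call their values *anchors*. Examples $v,w$ *conflict stably* if there are indices $j,j'$ with $c_j(v)=c_{j'}(w)=c$, and neighborhoods $O\ni v$ and $O'\ni w$, such that every example in $O\cap c_j^{-1}(c)$ conflicts with every example in $O'\cap c_{j'}^{-1}(c)$.

**Lemma 6.4.** *Suppose the conflict relation is Borel, and let $\varepsilon>\mathcal E^{\rm fin}_m$. There are sets $A(S)\subseteq\mathcal Z$, for $S\in\mathcal Z^{Tm}$, such that the relation $v\in A(S)$ is Borel, no two members of $A(S)$ conflict stably, and every realizable $\mathcal D\ll\mu$ satisfies*
$$\mathbb E_{S\sim\mathcal D^{Tm}}\,\mathcal D(\mathcal Z\setminus A(S))\le8\varepsilon.$$

*Proof.* **Rounding.** Enumerate $\mathcal H$ and a countable base of $\mathcal Z$. Let $\mathcal P_l$ be the finite partition generated by the first $l$ basic open sets and the first $l$ sets $\mathrm{Cor}(h)$.

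The *pieces* of an anchor $c$ are the sets $P\cap c_j^{-1}(c)$, indexed by $(P,j)\in\mathcal P_l\times[N]$. Its *profile* records which pieces are nonempty, and for which pairs of pieces all cross pairs of examples conflict. These conditions are respectively analytic and coanalytic in $c$. So the profile is a universally measurable function with finitely many values.

Choose one anchor for each profile that occurs, and one example in each of its nonempty pieces. For $v\in P$, let $q_{l,j}(v)$ be the example chosen with index $(P,j)$ for the profile of $c_j(v)$. These maps are universally measurable and have finite range. They have two further properties.

- (a) They preserve membership in the first $l$ sets $\mathrm{Cor}(h)$.
- (b) If $v,w$ conflict stably through $j,j'$, then $q_{l,j}(v)$ and $q_{l,j'}(w)$ conflict for all large $l$.

For (b), note that the cells of $v$ and $w$ eventually lie in $O$ and $O'$. The profile of their common anchor then records that all cross pairs in their two pieces conflict.

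**Multiplicative weights.** Fix $l$, and fix a learner $\mathbb A$ with expected risk at most $\varepsilon$ from $m$ examples on all finitely supported realizable distributions. Split $S$ into $T$ batches of size $m$. In round $t$, independently replace each $v$ in batch $t$ by $q_{l,j}(v)$, where $j$ is drawn with probability
$$\pi_t(j\mid v)\ \propto\ \exp\Big(\sum_{s<t}\ell_s(v,j)\Big).$$
Run $\mathbb A$ on the result, and let $\ell_t(v,j)\in\{0,1\}$ be the robust loss of its output on $q_{l,j}(v)$. Put
$$r_t(v)=\sum_j\pi_t(j\mid v)\,\ell_t(v,j),\qquad\xi_l(S,v)=\mathbb E\Big[\frac1T\sum_tr_t(v)\Big],$$
where the expectation is over the random indices. The function $\xi_l$ depends only on the rounded values of its arguments, so it is universally measurable.

Let $\mathcal D$ be realized by one of the first $l$ hypotheses. Given the earlier rounds, batch $t$ is rounded to an i.i.d. sample from a finitely supported distribution. That distribution is realizable by (a), and the risk of the output under it is $\mathbb E_{v\sim\mathcal D}\,r_t(v)$. Hence
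$$\mathbb E_{(S,v)\sim\mathcal D^{Tm+1}}\,\xi_l(S,v)\le\varepsilon.\tag{6.2}$$

For fixed $v$, the total weight starts at $N$. In round $t$ it grows by the factor $1+(e-1)r_t(v)\le e^{2r_t(v)}$. So, for every $j$,
$$\sum_t\ell_t(v,j)\le\ln N+2\sum_tr_t(v).$$
If $v,w$ conflict stably and $l$ is large, (b) gives $\ell_t(v,j)+\ell_t(w,j')\ge1$ in every round. Since $T\ge4\ln N$, it follows that
$$\xi_l(S,v)+\xi_l(S,w)\ge\tfrac14.\tag{6.3}$$

**The limit.** Choose a subsequence of $(\xi_l)$ whose Cesàro means converge $\mu^{Tm+1}$-almost everywhere. Let $\xi$ be a Borel majorant of the upper limit of these means, equal to it almost everywhere. Then (6.3) holds for $\xi$, for every $S$ and every stably conflicting pair. By bounded convergence, (6.2) holds for $\xi$ and every realizable $\mathcal D\ll\mu$.

Set $A(S)=\{v:\xi(S,v)<1/8\}$. It contains no stably conflicting pair, and Markov's inequality gives the stated bound. □

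*Proof of Theorem 6.3.* The conflict relation is Borel in all four cases. We choose anchors and apply Lemma 6.4. The learner outputs $1$ on the perturbation sets of the positive members of $A(S)$, and $0$ elsewhere. If every conflict is stable, this predictor is robustly correct on all of $A(S)$, so its expected risk is at most $8\varepsilon$.

In case 1, for each nonempty face $Q$ of $K$, set
$$c_Q(x,1)=(Q,\ x-\operatorname{aff}Q),\qquad c_Q(x',0)=(Q,\ x'+\operatorname{aff}Q).$$
These anchors agree exactly when $(x-x')/2\in\operatorname{aff}Q$. If the examples conflict, then $(x-x')/2$ lies in the relative interior of some face $Q$. That set is open in $\operatorname{aff}Q$, so the conflict is stable.

In case 2, let $c_1(v),\dots,c_N(v)$ enumerate $\mathcal U(v)$, with repetitions if needed. Conflicting examples share an anchor, and any oppositely labeled examples that share an anchor conflict. So every conflict is stable.

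In cases 3 and 4, use a single constant anchor. Oppositely labeled examples at distance less than $2$ conflict stably, which settles case 3.

In case 4, the predictor can also fail on negative members of $A(S)$ at distance exactly $2$ from the closure of its positive members. The set of points at distance exactly $2$ from a closed set has no Lebesgue density point. Indeed, each such point lies on the boundary of an open ball that misses this level set. The additional errors therefore have probability zero.

Letting $\varepsilon$ decrease to $\mathcal E^{\rm fin}_m$ completes the proof. □

**Remark.** In cases 1–3, the measure $\mu$ is used only to take the limit. The continuum hypothesis implies the existence of a *medial limit* (Meyer, 1973). This is a linear functional on bounded sequences, lying between $\liminf$ and $\limsup$, which preserves universal measurability and commutes with integration for uniformly bounded sequences. Applying it to $(\xi_l)$ gives $\mathcal E_{Tm}\le8\mathcal E^{\rm fin}_m$. So, if ZFC is consistent, it cannot prove gaps of larger order than those in Theorem 6.1, even for learners that are given no measure.

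## 7 Discussion and Open Directions

In ordinary binary classification, a one-inclusion learner solves a finite problem on the observed points. A robust learner must also make its predictions agree across overlapping perturbation sets, and these constraints can form an infinite graph. Our examples show that the abstract structure of that graph does not determine learnability. It also matters whether its edges preserve a probability measure.

Three questions remain.

1. What is the smallest $d$ for which Theorem 4.1 holds, and does it hold for $\ell_p$ balls with $p\notin\{1,2,\infty\}$?
2. Can the dominating measure be removed from cases 1–3 of Theorem 6.3 in ZFC? We have shown this only under the continuum hypothesis.
3. Is there a useful characterization for all Borel distributions in terms of measures on the global one-inclusion graph? By Theorem 5.1, any characterization must use the measurable structure of the instance space.
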